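# HOW MUCH CAN A LABEL-FREE STREAM HELP SUBSPACE MEMORY? AN $n^{-3/4}$ THRESHOLD AT BOUNDED LEVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A typed memory learns structure from a label-free stream and then uses $n$ labelled probes to choose $B$ directions in $\mathbb R^d$. We ask how far any such method can improve on flat PCA, which ignores the stream. Probes are i.i.d. positive semidefinite matrices of trace at most one, and risk is the expected shortfall in retained energy. The competing method knows the stream law exactly, but must handle every target whose density relative to the stream, its *leverage*, is bounded. For every stream, the risk of flat PCA at leverage $L$ is at most four times the minimax risk at leverage $2L$, plus $O(\alpha\sqrt{\log n})$, where
$$\alpha=\min\{\sqrt{B/n},\ B\sqrt d/n,\ Bn^{-3/4}\}.$$
No eigengap, tail or subspace assumption is used. The additive term is optimal up to $\sqrt{\log n}$. For any fixed leverage and gain factor, and $n,d$ at least a large multiple of $B$, there is a stream on which two-type blockwise selection achieves that gain while flat PCA has risk $\Omega(\alpha)$. If the target may reweight the stream arbitrarily, the comparison holds with factor seven and additive term $O(B\log n/n)$, again optimal up to the logarithm when $n,d\ge2B$.

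## 1 INTRODUCTION

**The problem.** Anonymous (2027), henceforth *the SOMA paper*, models a memory type as a subspace. It recovers $K$ types from a label-free stream and selects directions block by block from labelled probes. For balanced types, its first-order estimation bound is about $\sqrt K$ times smaller than its bound for flat PCA. The paper points out that this compares two upper bounds, with no matching first-order lower bound. It therefore leaves open how much the stream is worth, either to typing or to any better method.

**A running example.** An agent stores user preferences in one subspace and page states in another. A few rare items involve both, and the two parts are unrelated. In a small probe set they look correlated, so flat PCA rotates toward the correlation and loses energy. The stream shows that no moderate reweighting could produce a correlation this strong. A typed selector can safely discard it. We show that this effect is, up to $\sqrt{\log n}$, as large as any unbounded gain the stream can supply.

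**The challenge.** The usual PCA lower bounds choose a hard family of distributions. Here the stream is arbitrary and known to the method, so hard targets must be built from whatever items it contains. At bounded leverage they cannot concentrate on a few items. Fixed-dimension asymptotics also miss the answer, because the extremal example has dimension of order $\sqrt n$.

**Our approach.** We compare both the flat risk and a Bayes risk with increments of one function, the expected optimal energy under a Gaussian perturbation. Bounded reweightings can imitate every mode of sampling noise whose per-probe variance is at least of order $\log n/n$. In dimension $m$, the remaining modes affect the optimum by $O(B\sqrt{m\log n}/n)$. A spectral truncation reduces the dimension to $m$ at cost $O(B\sqrt{\log n/(mn)})$. The two costs meet at $m=\sqrt n$.

**Contributions.**

- At bounded leverage, with a factor two of slack, we prove a lower bound for every stream and every selector, with additive term $O(\alpha\sqrt{\log n})$ (Proposition 1).
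- We construct two-type streams that match it up to $\sqrt{\log n}$. For $B=1$, $d\ge n$ and fixed leverage, they also separate the rates $n^{-9/10}$ (flat) and $n^{-1}$ (typed) (Proposition 3, Corollary 1).
- Without a leverage bound, we show that the threshold falls to $B/n$, up to a logarithm, in every dimension $d\ge 2B$ when $n\ge2B$ (Proposition 2).

## 2 METHOD

### 2.1 Streams, targets and selectors

A *probe* is an element of $\mathcal X=\{X\in\mathbb R^{d\times d}:X\succeq0,\ \operatorname{tr}X\le1\}$. A single item $z$ in the unit ball gives $X=zz^\top$, and a context gives an average of such matrices. A *target* is a law $P$ on $\mathcal X$, with mean $\Sigma_P$.

Fix $1\le B\le d$. Let $h(S)$ be the sum of the $B$ largest eigenvalues of a symmetric matrix $S$. The loss of a rank-$B$ orthogonal projector $\Pi$ is
$$\ell_P(\Pi)=h(\Sigma_P)-\operatorname{tr}(\Pi\Sigma_P).$$
For unit-trace probes this is the SOMA paper's coverage gap.

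**Definition 1 (Flat and blockwise selection).** Let $\widehat\Sigma$ be the mean of $n\ge2$ independent probes from $P$. *Flat PCA* returns a projector maximizing $\operatorname{tr}(\Pi\widehat\Sigma)$, with any measurable tie-breaking. Its expected loss is $F_n(P)$. Given orthogonal types, *blockwise selection* first deletes the cross-type blocks of $\widehat\Sigma$.

**Definition 2 (Stream-aware minimax risk).** A *stream* is a law $\pi$ on $\mathcal X$. A target has *leverage at most $L$* if $P\le L\pi$. For $L\ge1$ put
$$M_n(\pi,L)=\inf_{\widehat\Pi}\ \sup_{P\le L\pi}\ \mathbb E\,\ell_P(\widehat\Pi).$$
The infimum is over all selectors, possibly randomized, that know $\pi$ and $L$ and see $n$ independent probes from $P$. In $M_n(\pi,\infty)$ the supremum is over all laws on the support of $\pi$.

For a finite stream, the last class corresponds to the item-carried targets (A7b) of the SOMA paper, and $L$ to its leverage $L_*$. The infimum covers stream-first, split and jointly trained selectors of total rank $B$.

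### 2.2 What no use of the stream can achieve

Throughout, $c$ and $C$ are positive universal constants, and
$$\alpha=\min\Big\{\sqrt{\frac Bn},\ \frac{B\sqrt d}{n},\ \frac{B}{n^{3/4}}\Big\}.$$

**Proposition 1 (Bounded leverage).** *For every stream $\pi$, every $L\ge1$ and every target $Q\le L\pi$,*
$$F_n(Q)\le 4\,M_n(\pi,2L)+C\alpha\sqrt{\log n}.$$

**Remark 1 (The hard targets are close to $Q$).** The proof uses only targets with $0.999\,Q\le P\le1.001\,Q$. They have essentially the same effective rank and tail bounds as $Q$. They need not have exactly block-diagonal covariance, even when $Q$ does.

**Proposition 2 (Arbitrary reweighting).** *For every stream $\pi$ and every target $Q$ on its support,*
$$F_n(Q)\le 7\,M_n(\pi,\infty)+C\,\frac{B\log(1+\min\{d,n\})}{n}.$$
*Conversely, if $n,d\ge2B$, then for every $\delta\in(0,1)$ there is a single-item stream with $F_n(\pi)\ge B/(8n)-\delta$ and $M_n(\pi,\infty)\le\delta$.*

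### 2.3 What two types can achieve

**Proposition 3 (A typed gain).** *Let $0<a\le c$, and let $m$ be an integer with $B/a^6\le m\le\min\{a^4n,\ d-B\}$. Put*
$$\varepsilon=aB\min\Big\{\frac1{\sqrt{mn}},\ \frac{a\sqrt m}{n}\Big\}.$$
*There is a single-item stream $\pi$ whose covariance has exactly two distinct positive eigenvalues, with eigenspaces $U$ and $V$, such that:*

1. *$F_n(\pi)\ge\varepsilon/1024$;*
2. *for every $L\ge1$ and $P\le L\pi$, blockwise selection with types $U,V$ has risk at most $CLa\varepsilon$.*

**Corollary 1 (Sharpness).**

1. *Let $\kappa,L\ge1$ and $n,d\ge C(\kappa L)^{10}B$. Some single-item stream satisfies $F_n(\pi)\ge\kappa M_n(\pi,L)$ and $F_n(\pi)\ge c(\kappa L)^{-4}\alpha$.*
2. *Let $B=1$ and $d\ge n\ge C$. Some single-item stream satisfies $F_n(\pi)\ge cn^{-9/10}$ and $M_n(\pi,L)\le CL/n$ for all $L\ge1$.*

*In both cases blockwise selection attains the stated gain.*

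Suppose Proposition 1 held with some factor $\kappa$ in place of $4$ and some other additive term. Apply part 1 with gain $2\kappa$ and leverage $2L$. In the stated range of $n$ and $d$, that term must be at least $c(\kappa L)^{-4}\alpha$. For fixed $B,L$ and unrestricted $d$, even $\kappa=n^{o(1)}$ cannot improve the exponent $3/4$.

## 3 CONSEQUENCES FOR TYPED MEMORY

**Q1: Can the stream alone justify a $\sqrt K$ gain?** Take unit-trace probes and a target $Q$ of effective rank $r_{\rm eff}$. Suppose $F_n(Q)$ has the order of the SOMA paper's first-order certificate, $B/\sqrt{r_{\rm eff}n}$.

If $r_{\rm eff}^2\log^2n=o(n)$, Proposition 1 shows that every selector has worst-case risk at least $(1/4-o(1))F_n(Q)$ once the leverage allowance is doubled. Under arbitrary reweighting, Proposition 2 gives $(1/7-o(1))F_n(Q)$ as soon as $r_{\rm eff}\log^2n=o(n)$. In these ranges, a gain that grows with $K$ needs a further promise about the target, such as the SOMA paper's exact type alignment (A3).

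**Q2: Where does a real gain come from?** Suppose every item lies in one of several orthogonal types, as in that paper's (A1) and (A7a), and probes are made of items. Then $\widehat\Sigma$ is already block diagonal, so blockwise selection is a flat PCA solution. A gain from deleting blocks needs items that cross types.

In Proposition 3 such items are rare enough that their sampling noise exceeds anything a bounded reweighting can produce. The leverage bound is essential. By Proposition 2, the streams in Corollary 1(2) have $M_n(\pi,\infty)\ge cn^{-9/10}$ for large $n$.

**Q3: Is slack in the leverage necessary?** Yes. Let $B=1$, and give two orthonormal items stream masses $3/4$ and $1/4$. At leverage $2$ the first item is always optimal, so $M_n(\pi,2)=0$. For the admissible target with masses $1/2\pm n^{-1/2}$, the central limit theorem gives flat risk of order $n^{-1/2}$.

## 4 CONCLUSION

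In this model, a stream can support arbitrarily large gains over flat PCA only when the flat risk is already small. For fixed $B$ and unrestricted dimension, the threshold is $n^{-3/4}$ at bounded leverage and $n^{-1}$ without a leverage bound, up to logarithms. Two types suffice to reach the first threshold, so no richer organization of a rank-$B$ memory improves its exponent.

## A LIMITATIONS AND SCOPE OF THE CLAIMS

**Limitations.** A factor $\sqrt{\log n}$ separates Proposition 1 from its example, and a logarithm separates the two halves of Proposition 2. We do not claim that the factors $4$ and $7$ are optimal. The constants in the additive terms are large, so the results say nothing numerical about the SOMA paper's experiments at $n=200$.

**Scope.** The lower bounds are worst-case over targets and concern expected retained energy. Selectors see only the stream law and draws from the target. We do not model failed episodes, drift or downstream task accuracy. The examples depend on $n$ and use items in the unit ball. Remark 2 gives a unit-trace version of the main example.

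## B RELATED WORK

**PCA risk.** Reiss & Wahl (2020) give nonasymptotic upper bounds on excess reconstruction error. Their use of relative spectral perturbations is a precedent for Lemma 2. El Hanchi et al. (2025) characterize the large-sample risk for general distributions with an eigengap. Cai et al. (2013) and Wahl (2021) prove lower bounds over Gaussian families. Our lower bounds hold around every bounded probe law, at every sample size, without an eigengap.

**Optimality of plug-in decisions.** The closest comparison we know is Yang & Yuan (2026). They show that plug-in linear optimization is within a constant of minimax in the Gaussian shift model with unrestricted mean. They also obtain local results for Gaussian data and, in fixed dimension, for shrinking Kullback–Leibler neighborhoods. Like them, we write Bayes regret as a Jensen gap. Our contribution is to determine, for PCA and up to logarithms, the risk level at which such a comparison fails uniformly over streams and dimensions.

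**The value of unlabeled data.** Giving the competitor the exact unlabeled law follows Ben-David et al. (2008), who studied classification. See also Golovnev et al. (2019) and Göpfert et al. (2019).

**Tools.** Tropp (2025) uses Stahl's theorem to compare the minimum eigenvalue of a random sum with a Gaussian model. Carmon et al. (2019) use it to bound third derivatives by second derivatives. Lemma 4 combines the latter idea with Lindeberg replacement. Brailovskaya & van Handel (2024) give general spectral universality bounds. The integration by parts in Appendix D is the one behind the van Trees inequality (Gill & Levit, 1995).

## C THEORETICAL ANALYSIS: COMPARISON LEMMAS

**Setup.** Write $\langle\cdot,\cdot\rangle$ for the trace inner product, $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. With $\Pi$ ranging over rank-$B$ projectors, $h(S)=\max_\Pi\langle\Pi,S\rangle$. Thus $h$ is convex and is $1$-Lipschitz for the seminorm
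$$\|S\|_B:=\max_\Pi|\langle\Pi,S\rangle|\le\min\{B\|S\|,\ \sqrt B\,|S|\}.$$

Fix $Q$. Put $\Sigma=\Sigma_Q$, $\bar X=X-\Sigma$ and $\Delta=\widehat\Sigma-\Sigma$. Let $\Gamma$ be the covariance operator of $X$ on the space of symmetric matrices. Then
$$\|\bar X\|\le1,\qquad |\bar X|^2\le2,\qquad \operatorname{tr}\Gamma\le1.$$

For a centered random symmetric matrix $Y$, define
$$\Psi(Y)=\mathbb E\,h(\Sigma+Y)-h(\Sigma).$$
Let $G\sim N(0,\Gamma/n)$ and $g(s)=\Psi(sG)$. By Jensen's inequality, enlarging the covariance of a Gaussian cannot decrease the expectation of a convex function. In particular, $g$ is nondecreasing on $[0,\infty)$.

Set $\eta=10^{-3}$ and $\alpha_0=B\log(1+\min\{d,n\})/n$. Since $F_n\le1$, we may assume that $n$ exceeds a universal constant when proving the inequalities of Propositions 1 and 2.

**Lemma 1 (Flat risk is an increment).** *We have $F_n(Q)\le\sqrt{B/n}$. For $t>1$,*
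$$(t-1)F_n(Q)\le\Psi(t\Delta)-\Psi(\Delta).$$

*Proof.* For the flat projector $\widehat\Pi$, Jensen's inequality gives
$$\mathbb E\langle\widehat\Pi,\Delta\rangle=\mathbb E\,h(\widehat\Sigma)-\mathbb E\langle\widehat\Pi,\Sigma\rangle\ge F_n(Q).$$
The left side is at most $\sqrt B\,\mathbb E|\Delta|\le\sqrt{B/n}$. For the second claim, take expectations in
$$h(\Sigma+t\Delta)\ge h(\Sigma+\Delta)+(t-1)\langle\widehat\Pi,\Delta\rangle.\qquad\square$$

For $\lambda>0$, let $H=H_\lambda$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda$. Then $\dim H\le1/\lambda$. With $P_H$ the projector onto $H$, write
$$Y_H=P_HYP_H,\qquad W=\Sigma+\lambda I,\qquad \zeta(Y)=\|W^{-1/2}YW^{-1/2}\|.$$

**Lemma 2 (Truncation).** *If $\zeta=\zeta(Y)\le1/4$, then $|h(\Sigma+Y)-h(\Sigma+Y_H)|\le10B\lambda\zeta$.*

*Proof.* For $x\in H$ and $y\perp H$ we have $x^\top Wx\le2x^\top\Sigma x$ and $y^\top Wy\le2\lambda|y|^2$. Hence
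$$|x^\top Yx|\le\tfrac12x^\top\Sigma x,\qquad |x^\top Yy|\le2\zeta\sqrt{\lambda\,x^\top\Sigma x}\,|y|,\qquad |y^\top Yy|\le2\zeta\lambda|y|^2.$$
The matrix $S=\Sigma+Y_H$ is block diagonal, and $S\succeq\Sigma/2$. Choose an eigenbasis of $S$ within the blocks $H$ and $H^\perp$. Testing $\Sigma+Y$ on the first $B$ of these vectors gives $h(\Sigma+Y)\ge h(S)-2B\lambda\zeta$.

For the other direction, let $u$ be the $j$th largest eigenvalue of $S$. Let $x+y$ be a unit vector in the span of eigenvectors $j,\dots,d$, with $x\in H$ and $y\perp H$. Then $x^\top Sx\le u|x|^2$, so $x^\top\Sigma x\le2u$. Also $y^\top Sy\le\min\{u,\lambda\}|y|^2$. Therefore
$$(x+y)^\top(\Sigma+Y)(x+y)\le u-(u-\lambda)_+|y|^2+4\zeta\sqrt{2\lambda u}\,|y|+2\zeta\lambda.$$
If $u\le2\lambda$, this is at most $u+10\zeta\lambda$. If $u>2\lambda$, use $u-\lambda\ge u/2$ and maximize over $|y|$ to obtain $u+16\zeta^2\lambda+2\zeta\lambda\le u+10\zeta\lambda$. Apply Courant–Fischer and sum over $j\le B$. $\square$

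Call $Y=Y'+Y''$ *regular* if the following hold. Either part may be zero.

- $Y'$ is centered Gaussian with covariance $\preceq4\Gamma/n$.
- Given $Y'$, the matrix $Y''$ is a finite sum of independent centered matrices, each of operator norm at most $4/n$, with total covariance $\preceq4\Gamma/n$.

**Lemma 3 (Truncation in expectation).** *If $Y$ is regular and $\lambda\ge4096\log n/n$, then*
$$|\Psi(Y)-\Psi(Y_H)|\le CB\sqrt{\lambda\log n/n}.$$

*Proof.* We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1, after Minsker). Let $Z$ be a sum of independent centered symmetric matrices of norm at most $r$. Suppose $\mathbb EZ^2\preceq\mathsf V$, and put $v=\|\mathsf V\|$. Then for $u\ge\sqrt v+r/3$,
$$\Pr(\|Z\|>u)\le\frac{8\operatorname{tr}\mathsf V}{v}\exp\Big(-\frac{u^2/2}{v+ru/3}\Big).$$

Condition on $Y'$ and take $Z=W^{-1/2}Y''W^{-1/2}$ and $r=v=4/(n\lambda)$. Each quadratic form of $\mathbb EZ^2$ is a sum of variances of linear functionals of $Y''$, so it is monotone in the covariance. The matrix $\tilde X=W^{-1/2}XW^{-1/2}$ satisfies $0\preceq\tilde X\preceq I/\lambda$. Hence
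$$\mathbb EZ^2\preceq\frac4n\,\mathbb E\tilde X^2\preceq v\,W^{-1}\Sigma.$$
Obtain $\mathsf V$ by raising the top eigenvalue of the last matrix to $v$. Then $\operatorname{tr}\mathsf V/v\le1+1/\lambda\le2n$. With $u=4\sqrt{v\log n}\le1/8$, we get $\Pr(\zeta(Y'')>u)\le16n^{-6}$.

The same bound holds for $Y'$, which is a limit in law of Rademacher sums with the same covariance and arbitrarily small terms. So $\zeta(Y)\le2u\le1/4$ outside an event of probability at most $32n^{-6}$, and there Lemma 2 gives the required bound. On the exceptional event the difference is at most $\sqrt B\,|Y|$. Since $\mathbb E|Y|^2\le8/n$, Cauchy–Schwarz makes its contribution at most $CB/n$. $\square$

**Lemma 4 (Gaussian comparison).** *Let a symmetric matrix $S$ leave an $m$-dimensional subspace $H$ invariant. Let $Y=\sum_iY_i$ be a finite sum of independent centered symmetric matrices supported on $H$, with $\|Y_i\|_B\le r$. Let $G_Y$ be the centered Gaussian with the same covariance, and put $E=Cr\log\binom{m+B}{B}$. Then*
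$$\mathbb E\,h\Big(S+\frac{G_Y}{1+\eta}\Big)-E\ \le\ \mathbb E\,h(S+Y)\ \le\ \mathbb E\,h\big(S+(1+\eta)G_Y\big)+E.$$

*Proof.* At most the $B$ leading eigenvectors of $S$ in $H^\perp$ affect these quantities, so we may assume $d\le m+B$. Put $\beta=\log(1+\eta)/(28r)$ and
$$\Phi(A)=\beta^{-1}\log\operatorname{tr}\exp(\beta A^{[B]}).$$
Here $A^{[B]}$ is the additive compound of $A$ on $\bigwedge^B\mathbb R^d$. It is symmetric and linear in $A$, and its eigenvalues are the sums of the eigenvalues of $A$ over index sets of size $B$. Thus $\|A^{[B]}\|=\|A\|_B$ and $h\le\Phi\le h+E$.

*One replacement.* Stahl's theorem (2013, Theorems 1–2) says that for symmetric $A_0,A_1$,
$$\operatorname{tr}e^{A_0+uA_1}=\int e^{ux}\,d\mu(x),$$
where $\mu$ is a positive measure on $[\lambda_{\min}(A_1),\lambda_{\max}(A_1)]$. (The semidefinite case stated there gives this one by a scalar shift.)

Let $\|V\|_B\le r'$ and $f(u)=\Phi(A+uV)$. Then $f''/\beta$ and $f'''/\beta^2$ are the second and third central moments of a law on $[-r',r']$. Hence $f''\ge0$ and $|f'''|\le2\beta r'f''$. Taylor's formula gives
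$$\tfrac12e^{-2\beta r'}f''(0)\le f(1)-f(0)-f'(0)\le\tfrac12e^{2\beta r'}f''(0).$$
Consequently, for centered random $V,V'$ with $\|V\|_B,\|V'\|_B\le r'$,
$$\operatorname{Cov}V'\succeq e^{4\beta r'}\operatorname{Cov}V\quad\Longrightarrow\quad\mathbb E\,\Phi(A+V)\le\mathbb E\,\Phi(A+V')\ \text{ for every }A.\tag{1}$$

*Repeated splitting.* Fix a sign. Set $r_j=4r2^{-j/2}$, $c_0=1$ and $c_{j+1}=c_je^{\pm2\beta r_j}/\sqrt2$. Since $2\beta\sum_jr_j\le\log(1+\eta)$, the numbers $c_j2^{j/2}$ stay in $[(1+\eta)^{-1},1+\eta]$ and converge.

Let $Y^{(j)}$ be $c_j$ times a sum of $2^j$ independent copies of $Y$. Passing to $Y^{(j+1)}$ replaces each term $c_jY_i$ by $c_{j+1}$ times a sum of two independent copies of $Y_i$. Both terms have seminorm at most $r_j$, and the covariance is multiplied by $e^{\pm4\beta r_j}$. Apply (1) one term at a time. Then $\mathbb E\,\Phi(S+Y^{(j)})$ is nondecreasing in $j$ for the plus sign and nonincreasing for the minus sign.

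Finally let $j\to\infty$. The central limit theorem applies, and expectations converge because second moments are bounded and $\Phi$ has linear growth. Now use $h\le\Phi\le h+E$ and monotonicity in the Gaussian scale. $\square$

**Lemma 5 (Dimension-free comparison).** *Let $Y=t\sum_{i\le k}\bar X_i$ with independent $X_i\sim Q$, where $0<t\le4/n$ and $s^2:=nkt^2\le2$. Then*
$$g\big(s/(1+\eta)\big)-C\alpha_0\le\Psi(Y)\le g\big((1+\eta)s\big)+C\alpha_0.$$

*Proof.* If $d\le n$, take $H=\mathbb R^d$. Otherwise take $\lambda=4096\log n/n$ and compress all three regular matrices to $H_\lambda$. By Lemma 3 this costs $C\alpha_0$. In both cases $m=\dim H\le\min\{d,n\}$.

Both $X_H$ and $\Sigma_H$ lie in $\mathcal X$, so $\|\bar X_H\|_B\le1$. Apply Lemma 4 with $r=t$ and $\binom{m+B}{B}\le(m+1)^B$. $\square$

Lemmas 1 and 5 together give, for $1<t\le\sqrt2$,
$$(t-1)F_n(Q)\le g(1.001\,t)-g(0.999)+C\alpha_0.\tag{2}$$

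## D PROOFS OF THE LOWER BOUNDS

**Proposition 1 (proof).** Put $\alpha_1=B\min\{\sqrt d,n^{1/4}\}\sqrt{\log n}/n$, and note that $\alpha_0\le C\alpha_1$. Because $F_n(Q)\le\sqrt{B/n}$, it suffices to prove
$$M_n(\pi,2L)\ge F_n(Q)/4-C\alpha_1.$$

Take $H=\mathbb R^d$ if $d\le\sqrt n$, and $H=H_\lambda$ with $\lambda=n^{-1/2}$ otherwise. Then $m=\dim H\le\min\{d,\sqrt n\}$. By Lemma 3,
$$|\Psi(Y)-\Psi(Y_H)|\le C\alpha_1\quad\text{for every regular }Y.\tag{3}$$

*Step 1: remove the weak modes.* Let $\rho=C_1\log n/n$, with $C_1$ a large universal constant. Let $(\gamma_j,E_j)_{j\le D}$ be the orthonormal eigenpairs of $\Gamma$ with $\gamma_j\ge\rho$. Write $G=G_++G_-$, where $G_+$ is the projection of $G$ onto their span.

For a unit vector $x$, the variance of $x^\top G_-x$ is at most $\rho/n$. A $1/4$-net of the unit sphere of $H$, of size at most $9^m$, gives $\mathbb E\|(G_-)_H\|\le C\sqrt{\rho m/n}$. Together with (3) and the Lipschitz bound on $h$, this yields
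$$|g(s)-\Psi(sG_+)|\le C\alpha_1\qquad(0\le s\le2).\tag{4}$$
If $D=0$, then (2) and (4) finish the proof. Assume $D\ge1$.

*Step 2: imitate the strong modes by reweighting.* Define
$$\phi(X)=\big(\gamma_j^{-1/2}\langle E_j,\bar X\rangle\big)_{j\le D},\qquad T\theta=\sum_{j\le D}\theta_j\sqrt{\gamma_j}\,E_j.$$
Under $Q$, the vector $\phi$ is centered with identity covariance. Moreover,
$$|\phi|^2\le2/\rho,\qquad |T\phi|\le\sqrt2,\qquad\mathbb E_Q[\langle\theta,\phi\rangle\bar X]=T\theta.$$

Choose a smooth function $\chi$ with $0\le\chi'\le1$, $|\chi|\le\eta/2$, and $\chi(u)=u$ for $|u|\le\eta/4$. Let $P_\theta$ have density
$$p_\theta=1+\chi(\langle\theta,\phi\rangle)-\mathbb E_Q\,\chi(\langle\theta,\phi\rangle)\in[1-\eta,1+\eta]$$
with respect to $Q$. In particular $P_\theta\le2L\pi$. Its mean is $\Sigma+T\theta+R_\theta$, where
$$|R_\theta|\le\sqrt2\ \mathbb E_Q\big[|\langle\theta,\phi\rangle|\,\mathbf 1\{|\langle\theta,\phi\rangle|>\eta/4\}\big].$$

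Draw $\theta\sim N(0,s^2I_D/n)$ with $s=1.26$, so that $T\theta$ has the law of $sG_+$. For each fixed $X$, the Gaussian variable $\langle\theta,\phi(X)\rangle$ has variance at most $4/(C_1\log n)$. Hence $\mathbb E|R_\theta|\le n^{-2}$ when $C_1$ is large enough.

*Step 3: bound the value of any selector.* Draw $X_1,\dots,X_n$ from $P_\theta$ and form the scores
$$\xi_i=\nabla_\theta\log p_\theta(X_i)=\frac{\chi'\phi-\mathbb E_Q[\chi'\phi]}{p_\theta}(X_i),$$
where $\chi'$ is evaluated at $\langle\theta,\phi\rangle$. Given $\theta$, they are independent and centered. They satisfy $\operatorname{Cov}\xi_i\preceq I/(1-\eta)$ and $|T\xi_i|\le3$.

For any bounded function $f$ of the probes and the selector's random seed, Gaussian integration by parts gives
$$\mathbb E[f\theta]=\frac{s^2}n\,\mathbb E\Big[f\sum_i\xi_i\Big].$$
Differentiation under the integral is valid because $p_\theta$ and its gradient are bounded. Put
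$$w=\frac{s^2}{1+s^2},\qquad Y=wT\theta+\frac wn\sum_iT\xi_i.$$
Since $w(1+s^{-2})=1$, every selector $\widehat\Pi$ satisfies
$$\mathbb E\langle\widehat\Pi,\Sigma+T\theta\rangle=\mathbb E\langle\widehat\Pi,\Sigma+Y\rangle\le\mathbb E\,h(\Sigma+Y).$$
The minimax risk is at least the Bayes risk, so
$$M_n(\pi,2L)\ge\Psi(sG_+)-\Psi(Y)-2\sqrt B\,n^{-2}.\tag{5}$$

*Step 4: compare $Y$ with a smaller Gaussian.* The map $T$ is injective, so conditioning on $wT\theta$ is conditioning on $\theta$. Thus $Y$ is regular. Compress it to $H$ by (3).

Given $\theta$, apply Lemma 4 with $S=\Sigma+w(T\theta)_H$ and $r=3\sqrt B/n$. Since $\log(1+x)\le\sqrt x$,
$$\log\binom{m+B}B\le B\log\Big(1+\frac mB\Big)+m\log\Big(1+\frac Bm\Big)\le2\sqrt{Bm}.$$
The error in Lemma 4 is therefore at most $CB\sqrt m/n\le C\alpha_1$.

The resulting conditional Gaussian has covariance at most that of $w(1+\eta)(1-\eta)^{-1/2}(G_+)_H$. Replace it by a copy of the latter that is independent of $\theta$, and undo the compression by (3). This gives
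$$\Psi(Y)\le\Psi(s'G_+)+C\alpha_1,\qquad s'=w\sqrt{s^2+\frac{(1+\eta)^2}{1-\eta}}<0.99.$$
By (4) and (5),
$$M_n(\pi,2L)\ge g(1.26)-g(0.99)-C\alpha_1.$$
Inequality (2) with $t=5/4$ completes the proof. $\square$

**Proposition 2 (proof).** *The inequality.* Let $k=\lceil3n/4\rceil$. Draw $X_1,\dots,X_k$ independently from $Q$ and let $P$ be their empirical law, which lies on the support of $\pi$. Generate the probes by drawing $n$ uniform indices. Reveal these indices to the selector, and let $J$ be the number of distinct ones.

The posterior mean of $\Sigma_P$ is $\Sigma+k^{-1}\sum_{i\text{ drawn}}\bar X_i$, and the indices are independent of the atoms. Writing $\psi_j=\Psi(k^{-1}\sum_{i\le j}\bar X_i)$, we obtain
$$M_n(\pi,\infty)\ge\psi_k-\mathbb E\,\psi_J.$$

We have $\mathbb EJ/k\to1-e^{-4/3}<0.737$. The Efron–Stein inequality gives $\operatorname{Var}J\le n$. Hence $\Pr(J>0.74k)\le C/n$. Also $\psi_j\le1$, because the posterior mean lies in $\mathcal X$.

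Apply Lemma 5 with $s^2=nj/k^2$. For large $n$ it gives $\psi_k\ge g(1.15)-C\alpha_0$, and $\psi_j\le g(0.995)+C\alpha_0$ whenever $j\le0.74k$. Therefore
$$M_n(\pi,\infty)\ge g(1.15)-g(0.995)-C\alpha_0.$$
Now use (2) with $t=8/7$.

*The example.* Give each of the items $e_1,\dots,e_B$ mass $1/(4n)$. Put the remaining mass on $\sqrt\delta\,v$, with $v$ uniform on the unit sphere of $\operatorname{span}(e_{B+1},\dots,e_{2B})$. Keeping $e_1,\dots,e_B$ loses at most $\delta$ for every target on this support.

Fix $i\le B$. Under $\pi$, the item $e_i$ is drawn with probability at most $1/4$. By Markov's inequality, more than $B$ probes come from $\{e_1,\dots,e_B\}$ with probability at most $1/4$. If neither event occurs, then almost surely $\widehat\Sigma$ has rank at least $B$ and annihilates $e_i$, so $\widehat\Pi e_i=0$. Summing over $i$ gives $F_n(\pi)\ge B/(8n)-\delta$. $\square$

## E PROOFS FOR THE TWO-TYPE STREAM

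**Proposition 3 (proof).** *Construction.* Let $p=\min\{B/m,\ a^2Bm/n\}$. The hypotheses give
$$\varepsilon=a\sqrt{pB/n},\qquad p\le B/m\le a^6,\qquad B/a^4\le np\le a^2Bm.\tag{6}$$

Choose orthogonal subspaces $U,V$ of dimensions $B,m$. Let $u,v$ be independent and uniform on their unit spheres. The stream item is
$$z=\begin{cases}(au+v)/2&\text{with probability }p,\\ \sqrt b\,v&\text{with probability }1-p.\end{cases}$$
To specify $b$, put $\lambda=pa^2/(4B)$ and $\gamma=\varepsilon/(16B)$, and solve
$$p/4+(1-p)b=m(\lambda-\gamma).$$
For $a\le1/2$, (6) gives $\gamma\le\lambda/2$ and $0<b\le pa^2m/B\le a^2$. The stream covariance is
$$\Sigma_\pi=\lambda P_U+(\lambda-\gamma)P_V.$$

*Noise within the types.* Fix $P\le L\pi$. Let $\Delta_U,\Delta_V$ be the diagonal blocks of $\widehat\Sigma-\Sigma_P$, and let $z_U,z_V$ be the components of $z$. Since $\mathbb E_P|z_U|^4\le Lpa^4$,
$$\mathbb E\|\Delta_U\|_B\le\sqrt{BLpa^4/n}=\sqrt L\,a\varepsilon.$$

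For a unit vector $y\in V$ and an integer $q\ge2$, the moments of the uniform law on the sphere give
$$\mathbb E_P\langle y,z\rangle^{2q}\le L(p+b^2)\,q!\,(2/m)^q.$$
We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|Z|^q\le q!\,\sigma^2r^{q-2}/2$ for all $q\ge2$, then the mean of $n$ independent copies of $Z$ deviates from $\mathbb EZ$ by more than $\sqrt{2\sigma^2t/n}+rt/n$ with probability at most $2e^{-t}$.

Apply it with $\sigma^2=8L(p+b^2)/m^2$ and $r=2/m$ on a $1/4$-net of size at most $9^m$. Integrating the tail,
$$\mathbb E\|\Delta_V\|_B\le B\,\mathbb E\|\Delta_V\|\le CB\Big(\sqrt{\frac{L(p+b^2)}{mn}}+\frac1n\Big).$$
By (6), each of the following is at most $a\varepsilon$:
$$B\sqrt{\frac p{mn}}=\frac\varepsilon a\sqrt{\frac Bm},\qquad\frac{Bb}{\sqrt{mn}}\le a\varepsilon\sqrt{\frac{pm}B},\qquad\frac Bn=\frac\varepsilon a\sqrt{\frac B{np}}.$$
Thus $N:=\|\Delta_U+\Delta_V\|_B$ satisfies
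$$\mathbb EN\le C\sqrt L\,a\varepsilon.\tag{7}$$

*Blockwise risk.* For any $B\times m$ matrix $A'$ with $|A'|=1$, we have $\mathbb E(u^\top A'v)^2=1/(Bm)$. Hence
$$\big|\mathbb E_P[z_Uz_V^\top]\big|\le\frac{Lpa}{4\sqrt{Bm}}.$$
The off-diagonal part of $\Sigma_P$ therefore has $\|\cdot\|_B$ at most
$$\frac{Lpa}{\sqrt m}=L\varepsilon\sqrt{\frac{np}{Bm}}\le La\varepsilon.$$
A projector that is optimal for a matrix $S$ has loss at most $2\|S-\Sigma_P\|_B$. So blockwise selection has risk at most $2\,\mathbb EN+2La\varepsilon\le CLa\varepsilon$. This proves part 2.

*Noise across the types.* Now take $P=\pi$. The off-diagonal block of $\widehat\Sigma$ is
$$A=\frac a{4n}Z,\qquad Z=\sum_{i\le n}I_iu_iv_i^\top,$$
where the $I_i$ are independent Bernoulli($p$) variables. We have $\mathbb E|Z|^2=np$. In $\mathbb E\operatorname{tr}(ZZ^\top)^2$, only terms whose indices are paired survive. Hence
$$\mathbb E\operatorname{tr}(ZZ^\top)^2\le np+(np)^2\Big(\frac1B+\frac1m+\frac1{Bm}\Big)\le\frac{4(np)^2}B.$$
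Hölder's inequality, applied jointly to the expectation and the sum over singular values, gives
$$\mathbb E\|Z\|_*\ge\frac{(\mathbb E|Z|^2)^{3/2}}{(\mathbb E\operatorname{tr}(ZZ^\top)^2)^{1/2}}\ge\frac{\sqrt{npB}}2.$$
Therefore
$$\mathbb E\|A\|_*\ge\frac\varepsilon8,\qquad\mathbb E|A|^2=\frac{\varepsilon^2}{16B}.\tag{8}$$

*Flat risk.* Let $\widehat\Pi$ be the flat projector and $x=\operatorname{tr}\big(\widehat\Pi(I-P_U)\big)$. Then $\ell_\pi(\widehat\Pi)\ge\gamma x$. Since $|P_U\widehat\Pi P_V|^2\le x$,
$$\langle\widehat\Pi,\widehat\Sigma\rangle\le B\lambda+N+2|A|\sqrt x.$$

Let $(f_j,f_j')_{j\le B}$ be the left and right singular vectors of $A$. The projector onto the span of the vectors $(f_j+f_j')/\sqrt2$ has empirical value at least $B\lambda-\gamma B/2-N+\|A\|_*$. Optimality of $\widehat\Pi$ gives
$$2|A|\sqrt x\ge\|A\|_*-\varepsilon/32-2N.$$

For small enough $a$, (7) with $L=1$ gives $\mathbb EN\le\varepsilon/64$. Take expectations and use Cauchy–Schwarz and (8):
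$$\frac{\varepsilon}{2\sqrt B}\sqrt{\mathbb Ex}\ge\frac\varepsilon{16}.$$
Thus $\mathbb Ex\ge B/64$, and $F_n(\pi)\ge\gamma B/64=\varepsilon/1024$. This proves part 1. $\square$

**Corollary 1 (proof).** For part 1, take $a=c/(\kappa L)$, with $c$ small enough that the blockwise bound in Proposition 3 is at most $\varepsilon/(1024\kappa)$. Suppose $n,d\ge4B/a^{10}$, and put
$$m=\min\big\{d-B,\ \lceil\max\{B/a^6,\sqrt n\}\rceil\big\}.$$
This $m$ satisfies the hypotheses of Proposition 3, and
$$\min\{d/2,\sqrt n\}\le m\le2a^{-6}\max\{B,\sqrt n\}.$$
Substituting these bounds gives $\varepsilon\ge a^4\alpha/\sqrt2$.

For part 2, take $a=(2/n)^{1/10}$ and $m=\lceil a^{-6}\rceil$. Then $m\le2a^{-6}=a^4n$. The scale $\varepsilon$ has order $a^9$, which is of order $n^{-9/10}$, and $a\varepsilon$ has order $1/n$. $\square$

**Remark 2 (Unit-trace version).** Add a coordinate $e_0$ as a third type, raise the budget by one, and replace $zz^\top$ by $zz^\top+(1-|z|^2)e_0e_0^\top$. Since $|z|^2<1/2$, both selectors and the population optimum keep $e_0$. Both risks in Proposition 3 are unchanged, and they are now exactly coverage gaps.
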